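# Small-noise limits of enhanced uncertainty quantification variational autoencoders for underdetermined Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enhanced uncertainty quantification variational autoencoder (eUQ-VAE) of Tonini and Dede' returns the exact posterior for affine forward maps, whatever the noise level $\eta$ and the weight $\alpha$ in its loss function. We ask which solution it selects when the map is nonlinear, the data are fewer than the parameters and $\eta\to0$. For fixed $\alpha$, we prove that it minimizes a weighted nuclear norm of the Jacobian over the exact solutions, rather than maximizing the prior density. If the solution set is curved, the reported covariance vanishes like $\eta^{4/3}$, and we identify the leading term. We then let $\alpha$ depend on $\eta$. Under nondegeneracy assumptions, the maximum a posteriori estimate is recovered if and only if $1-\alpha=o(\eta^2)$, and the inverse Hessian is recovered with it if and only if $1-\alpha=o(\eta^4)$. For a quadratic map, the eUQ-VAE with fixed $\alpha$ selects the least probable exact solution. For a one-dimensional Laplace problem, its estimate diverges.

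**Keywords:** Bayesian inverse problem, variational autoencoder, small-noise limit, implicit regularization.

**MSC codes:** 68T07, 62F15, 65J20, 35R30.

## 1. Introduction

Variational autoencoders replace the repeated solution of a Bayesian inverse problem by the evaluation of a trained encoder. Goh et al. [5] derived a loss function for this purpose from Jensen–Shannon divergences. Tonini and Dede' [14] proposed the eUQ-VAE, whose loss contains no logarithmic terms and whose latent states are transformed into a mean and a covariance after training. They proved that the result is exact for affine forward maps. A later variant [13] changes the loss in order to remove its sample mean, and comes with an approximation result for general maps; that loss is not studied here. Other objectives are compared in [12].

The nonlinear application in [14] has 289 parameters and 20 observations. Exact data then determine a manifold of solutions, and it is natural to ask where on this manifold the estimate goes as the noise vanishes. For Tikhonov regularization, and hence for the maximum a posteriori (MAP) estimate, the classical answer is a solution of minimum norm [4]. The posterior itself spreads over the manifold according to the coarea formula [2, 7], and David [3] studies how well Riemannian Laplace approximations can follow it. The small-noise analyses of Gaussian variational inference in [8, 9] concern the Kullback–Leibler loss and isolated modes. To our knowledge, the question has not been considered for the eUQ-VAE.

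The closest earlier idea comes from semiclassical analysis. Helffer and Sjöstrand [6] showed that, when a potential attains its minimum on a manifold, the ground state localizes at the "miniwells" where the trace of the square root of the transverse Hessian is smallest. Similarly, injecting noise of prescribed covariance into an overparametrized model penalizes its Jacobian [11]. The eUQ-VAE loss contains the Fisher information of a Gaussian, so it resembles a Schrödinger energy. However, it is minimized over Gaussians only, has an additional term coupling the mean to the covariance, and is followed by a nonlinear transformation. Our proofs do not rely on the results of [6, 11].

This work determines the limit of both outputs of the eUQ-VAE. In particular, it shows that the independence of $\alpha$ proved in [14] for affine maps is replaced by five distinct regimes.

Section 2 contains the general results, Section 3 applies them to two explicit problems, and Section 4 discusses their scope.

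## 2. Underdetermined Bayesian inverse problems

Let $F:\mathbb R^D\to\mathbb R^O$, with $O<D$. We observe $y=F(u)+\text{noise}$, with a Gaussian prior and independent Gaussian noise whose covariance is $\eta^2$ times a fixed matrix. The method is equivariant under affine changes of variables, so we take the prior to be $\mathcal N(0,I)$ and the noise to be $\mathcal N(0,\eta^2I)$.

Write $r=F-y$, let $J$ be the Jacobian of $F$, and set $B_k=\nabla^2F_k$. For $\alpha\in(0,1)$ and a symmetric positive definite (SPD) matrix $\Gamma$, the loss of [14] is
$$
L_\alpha(\mu,\Gamma)=(1-\alpha)\big(\mu^T\Gamma^{-1}\mu+\operatorname{tr}\Gamma^{-1}\big)+\alpha\eta^{-2}\,\mathbb E|r|^2+\alpha\big(|\mu|^2+\operatorname{tr}\Gamma\big),
$$
where $\mathbb E$ is the expectation under $\mathcal N(\mu,\Gamma)$. Set
$$
\lambda=\frac{1-\alpha}{\alpha},\qquad \delta=\eta\sqrt\lambda,\qquad G(u)=I+uu^T .
$$
Minimizing $L_\alpha$ is equivalent to minimizing
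$$
\mathcal E(\mu,\Gamma)=\delta^2\operatorname{tr}\big(\Gamma^{-1}G(\mu)\big)+\mathbb E|r|^2+\eta^2\big(|\mu|^2+\operatorname{tr}\Gamma\big).\tag{1}
$$
The outputs associated with a minimizer are
$$
\Gamma_{\rm post}=\lambda^{-1}\Gamma G(\mu)^{-1}\Gamma,\qquad 
\mu_{\rm post}=\mu+\lambda\Gamma_{\rm post}\Gamma^{-1}\mu=\mu+\frac{\Gamma\mu}{1+|\mu|^2}.\tag{2}
$$

*Remark.* In [14, Theorem 3], the formula for $\mu_{\rm post}$ is written with the Gauss–Newton covariance $\Gamma_{\rm Lap}=(\eta^{-2}J^TJ+I)^{-1}$, evaluated at the MAP estimate. There it equals $\Gamma_{\rm post}$. We use $\Gamma_{\rm post}$, which is the matrix available from the encoder. We study global minimizers of (1). For a single observation, these are attained by the encoder of [14, Corollary 4], whose biases parametrize all pairs $(\mu,\Gamma)$.

Fix exact data $y^\dagger$ and let $\mathcal M=F^{-1}(y^\dagger)$. We assume throughout:

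- **(H1)** $F$ is of class $C^4$, and $F$ and its derivatives up to order four are bounded by $Ce^{C|u|}$.
- **(H2)** $\mathcal M$ is nonempty, contains no straight line, and $J$ has rank $O$ on $\mathcal M$.

We consider sequences $\eta_n\to0$, $y_n\to y^\dagger$ and $\alpha_n\in[\alpha_0,1)$, with $\alpha_0>0$, and omit the index $n$ when possible. Passing to a subsequence, we may assume that the limits
$$
\kappa=\lim\frac{\sqrt{\lambda}}{\eta}=\lim\frac{\delta}{\eta^2},\qquad 
\tau=\lim\frac{\sqrt{\lambda}}{\eta^2}=\lim\frac{\delta}{\eta^3}
$$
exist in $[0,\infty]$. Fixed $\alpha$ gives $\kappa=\tau=\infty$, and $\tau<\infty$ implies $\kappa=0$. The central quantity is
$$
N(u)=\big\|J(u)G(u)^{1/2}\big\|_*=\operatorname{tr}\big(J(u)G(u)J(u)^T\big)^{1/2},\tag{3}
$$
where $\|\cdot\|_*$ is the sum of the singular values. In the original variables, $G(u)$ becomes $\Gamma_{\rm pr}+(u-\mu_{\rm pr})(u-\mu_{\rm pr})^T$.

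The analysis has four steps:

1. Derive the stationarity conditions (Section 2.1).
2. Bound the loss from below and from above (Section 2.2).
3. Identify the limit of the mean (Section 2.3).
4. Identify the leading term of the covariance, and deduce how $\alpha$ must be chosen (Sections 2.4 and 2.5).

### 2.1. Stationary points

A bar denotes expectation under $\mathcal N(\mu,\Gamma)$, and $\gamma=\|\Gamma\|$ is the operator norm. The positive constants $c$ and $C$ may change from line to line.

**Lemma 1.** *Let $\mathcal Q=\frac12\sum_k\operatorname{tr}(\bar B_k\Gamma\bar B_k\Gamma)$. Then*
$$
\mathbb E|r|^2\ge|\bar r|^2+\operatorname{tr}(\bar J\Gamma\bar J^T)+\mathcal Q.\tag{4}
$$
*Moreover, uniformly for $(\mu,\Gamma,y)$ in a bounded set,*
$$
\bar r_k=r_k(\mu)+\tfrac12\operatorname{tr}(B_k(\mu)\Gamma)+\mathcal O(\gamma^2),\quad \bar J=J(\mu)+\mathcal O(\gamma),\quad \bar B_k=B_k(\mu)+\mathcal O(\gamma),\tag{5}
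$$
$$
\mathbb E[J^TJ]=\bar J^T\bar J+\sum_kB_k(\mu)\Gamma B_k(\mu)+\mathcal O(\gamma^{3/2}),\qquad 
\mathbb E\|J-\bar J\|^2+\mathbb E\|B_k-\bar B_k\|^2=\mathcal O(\gamma).\tag{6}
$$

*Proof.* Let $\xi\sim\mathcal N(0,I)$. By Gaussian integration by parts, the Hermite components of $r_k(\mu+\Gamma^{1/2}\xi)$ of degrees $0$, $1$ and $2$ have squared norms $\bar r_k^2$, $|\Gamma^{1/2}\mathbb E\nabla F_k|^2$ and $\frac12\|\Gamma^{1/2}\bar B_k\Gamma^{1/2}\|_F^2$. Bessel's inequality gives (4). Formulas (5) and (6) are Taylor expansions at $\mu$. Odd moments vanish, and (H1) controls the remainders. ∎

**Lemma 2.** *The loss (1) has a minimizer. Every minimizer satisfies*
$$
\delta^2\Gamma^{-1}\mu+\mathbb E[J^Tr]+\eta^2\mu=0,\tag{7}
$$
$$
\delta^2\Gamma^{-1}G(\mu)\Gamma^{-1}=K:=\mathbb E\Big[J^TJ+\sum_kr_kB_k\Big]+\eta^2I.\tag{8}
$$
*In particular, $\Gamma_{\rm post}=\eta^2K^{-1}$ and $K\succeq\delta^2\Gamma^{-2}$.*

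*Proof.* The loss is continuous and dominates $\delta^2\operatorname{tr}\Gamma^{-1}+\eta^2(|\mu|^2+\operatorname{tr}\Gamma)$, so its sublevel sets are compact. Differentiate it using the standard identities $\partial_\mu\mathbb Ef=\mathbb E\nabla f$ and $\partial_\Gamma\mathbb Ef=\frac12\mathbb E\nabla^2f$ (see [10]). The last two statements follow from (2) and $G\succeq I$. ∎

### 2.2. Lower and upper bounds for the loss function

We use the variational formula for the nuclear norm (see, e.g., [1]), and keep a remainder along the kernel of the Jacobian. Set
$$
\omega=\max\{\eta^2,\delta^{2/3}\}.
$$

**Lemma 3.** *(a) If $\bar J$ has rank $O$, then for every unit vector $w\in\ker\bar J$,*
$$
\mathcal E(\mu,\Gamma)\ge2\delta\|\bar JG(\mu)^{1/2}\|_*+\eta^2\big(|\mu|^2+\operatorname{tr}\Gamma\big)+|\bar r|^2+\mathcal Q+\delta^2w^T\Gamma^{-1}w.\tag{9}
$$
*(b) Let $\delta\le1$ and $F(p)=y$, with $p$ in a fixed compact set on which $J$ has rank $O$. Then*
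$$
\min\mathcal E\le2\delta N(p)+\eta^2|p|^2+C\omega\delta^{2/3}.\tag{10}
$$

*Proof.* (a) With $G=G(\mu)$, define
$$
S=(\bar JG\bar J^T)^{1/2},\quad U=S^{-1}\bar JG^{1/2},\quad \Pi=I-U^TU,\quad Y=G^{1/2}\Gamma^{-1}G^{1/2}.
$$
Then $UU^T=I$, and $\Pi$ is the orthogonal projector onto $\ker U$. Expanding a square gives
$$
0\le\|SUY^{-1/2}-\delta UY^{1/2}\|_F^2=\operatorname{tr}(\bar J\Gamma\bar J^T)+\delta^2\operatorname{tr}(UYU^T)-2\delta\operatorname{tr}S.
$$
The vector $z=G^{-1/2}w$ belongs to $\ker U$ and has norm at most one, so $\Pi\succeq zz^T$. Therefore
$$
\operatorname{tr}(\Gamma^{-1}G)=\operatorname{tr}(UYU^T)+\operatorname{tr}(\Pi Y)\ge\operatorname{tr}(UYU^T)+w^T\Gamma^{-1}w.
$$
Together with (4), these inequalities give (9).

(b) Define $S$, $U$ and $\Pi$ as above, using $J(p)$ and $G=G(p)$. Take
$$
\mu=p,\qquad\Gamma=G^{1/2}\big(\delta\,U^TS^{-1}U+\delta^{2/3}\Pi\big)G^{1/2}.
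$$
Then $\gamma=\mathcal O(\delta^{2/3})$ and $\delta^2\operatorname{tr}(\Gamma^{-1}G)=\delta N(p)+(D-O)\delta^{4/3}$. Since $r(p)=0$, a Taylor expansion of $|r|^2$ gives
$$
\mathbb E|r|^2=\operatorname{tr}\big(J(p)\Gamma J(p)^T\big)+\mathcal O(\gamma^2)=\delta N(p)+\mathcal O(\delta^{4/3}).
$$
Finally, $\eta^2\operatorname{tr}\Gamma=\mathcal O(\eta^2\delta^{2/3})$. ∎

### 2.3. Limit of the mean

Define
$$
R_\kappa(u)=|u|^2+2\kappa N(u)\quad(\kappa<\infty),\qquad R_\infty(u)=N(u).
$$

**Theorem 4.** *Let $(\mu_n,\Gamma_n)$ be minimizers of (1).*

*(a) If they are bounded, then $\Gamma_n\to0$ and $\mu_{\rm post}-\mu_n\to0$. Every limit point of $\mu_{\rm post}$ belongs to $\mathcal M$ and minimizes $R_\kappa$ on $\mathcal M$.*

*(b) They are bounded in each of the following cases:*

- *$\kappa<\infty$;*
- *$\liminf_{|u|\to\infty}|F(u)-y^\dagger|>0$;*
- *the outputs $(\mu_{\rm post},\Gamma_{\rm post})$ are bounded.*

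*Proof.* Fix $p\in\mathcal M$. By the implicit function theorem, there are $p_n\to p$ with $F(p_n)=y_n$. Since $\omega\delta^{2/3}=o(\eta^2+\delta)$, the bound (10) yields
$$
\mathbb E|r|^2\le\min\mathcal E\le\eta^2|p|^2+2\delta N(p)+o(\eta^2+\delta)\longrightarrow0.\tag{11}
$$

(a) Take a subsequence along which $(\mu_n,\Gamma_n)\to(u^*,\Gamma^*)$. By (11) and Fatou's lemma, $F=y^\dagger$ almost surely under $\mathcal N(u^*,\Gamma^*)$. Hence $u^*+\operatorname{ran}\Gamma^*\subset\mathcal M$, and (H2) forces $\Gamma^*=0$. It follows from (2) that $\mu_{\rm post}\to u^*$, and from (5) that $\bar J\to J(u^*)$. Now (9) gives
$$
\min\mathcal E\ge\eta^2|u^*|^2+2\delta N(u^*)+o(\eta^2+\delta).
$$
Compare this with (11), dividing by $\eta^2$ if $\kappa<\infty$ and by $2\delta$ otherwise. We obtain $R_\kappa(u^*)\le R_\kappa(p)$.

(b) If $\kappa<\infty$, then (11) gives $|\mu|^2+\operatorname{tr}\Gamma\le\eta^{-2}\min\mathcal E=\mathcal O(1)$.

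In the second case, (11) and Chebyshev's inequality show that some fixed ball has probability tending to one under $\mathcal N(\mu_n,\Gamma_n)$. This bounds both parameters.

In the third case, (2) gives $\mu^T\mu_{\rm post}\ge|\mu|^2$, so $|\mu|\le|\mu_{\rm post}|$. It also gives $\Gamma^2\preceq\lambda(1+|\mu|^2)\Gamma_{\rm post}$, and $\lambda$ is bounded. ∎

*Remark.* The MAP estimate satisfies $|r(u_{\rm MAP})|^2+\eta^2|u_{\rm MAP}|^2\le\eta^2|p_n|^2$. Its limit points therefore minimize $R_0$ on $\mathcal M$. For fixed $\alpha$, the term $2\delta N$ has order $\eta$ and dominates the prior term $\eta^2|u|^2$. If $F$ is affine, both $J$ and $Ju$ are constant on $\mathcal M$, and so is $N$. This explains why the effect is absent from the affine theory.

### 2.4. Limit of the covariance

Suppose now that the minimizers converge to $(u^*,0)$, with $u^*\in\mathcal M$. Write $J^*=J(u^*)$ and $B_k^*=B_k(u^*)$. Let the columns of $V$ be an orthonormal basis of the tangent space $\ker J^*$, and set
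$$
b_k=V^TB_k^*V,\qquad g=V^TG(u^*)^{-1}V,\qquad \nu=-(J^*J^{*T})^{-1}J^*u^*,
$$
$$
W=I+\sum_k\nu_kB_k^*,\qquad W_T=V^TWV.
$$
The matrices $b_k$ describe the second fundamental form of $\mathcal M$. We use two nondegeneracy conditions:

- **(H3)** $\bigcap_k\ker b_k=\{0\}$.
- **(H4)** If $\kappa=0$, then $W_T$ is positive definite.

Condition (H3) allows saddles, and holds as soon as one $b_k$ is invertible. If $\kappa=0$, then $u^*$ minimizes the norm on $\mathcal M$, so
$$
u^*+J^{*T}\nu=0.\tag{12}
$$
In this case (H4) is the usual second-order sufficient condition for that minimum.

**Theorem 5.** *Assume (H3) and (H4).*

*(a) If $\tau<\infty$, then $\Gamma_{\rm post}\to V\Lambda V^T$, where $\Lambda$ is the unique SPD solution of*
$$
\Lambda^{-1}=W_T+\tau\sum_kb_k\Lambda^{1/2}b_k.\tag{13}
$$
*Moreover, $F(\mu_{\rm post})-y=\mathcal O(\eta^2)$.*

*(b) If $\tau=\infty$, let $\Sigma$ be the unique SPD solution of*
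$$
(\Sigma g\Sigma)^{-1}=\sum_kb_k\Sigma b_k.\tag{14}
$$
*Then*
$$
\Gamma_{\rm post}=\Big(\frac{\eta^4}{\lambda}\Big)^{1/3}\big(V\Sigma g\Sigma V^T+o(1)\big),\tag{15}
$$
$$
F_k(\mu_{\rm post})-y_k=-\tfrac12(\lambda\eta^2)^{1/3}\big(\operatorname{tr}(b_k\Sigma)+o(1)\big).\tag{16}
$$

*Proof.* **Step 1: $\gamma=\mathcal O(\omega)$.** By the implicit function theorem and (5), there is a point $p$ with
$$
F(p)=y,\qquad|p-\mu|\le C|r(\mu)|\le C(|\bar r|+\gamma).
$$
In particular, $p\to u^*$. By (5), the difference between $\|\bar JG(\mu)^{1/2}\|_*$ and $N(p)$ is $\mathcal O(|\bar r|+\gamma)$. Comparing (9) and (10), we get, for every unit $w\in\ker\bar J$,
$$
|\bar r|^2+\mathcal Q+\delta^2w^T\Gamma^{-1}w+\eta^2\big(|\mu|^2-|p|^2+\operatorname{tr}\Gamma\big)\le C\omega^2+C\delta(|\bar r|+\gamma).\tag{17}
$$

Suppose that $\gamma/\omega\to\infty$ along a subsequence. Let $v$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$. We may assume that $\Gamma/\gamma\to X$ and $v\to v^*$, so that $Xv^*=v^*$. By (4) and (11),
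$$
\operatorname{tr}(\bar J\Gamma\bar J^T)=\mathcal O(\omega)=o(\gamma).
$$
Thus the range of $X$, and in particular $v^*$, lies in $\ker J^*$.

By (H3), there are an index $k$ and a unit vector $w^*\in\ker J^*$ with $w^{*T}B_k^*v^*\ne0$. Choose unit vectors $w\in\ker\bar J$ converging to $w^*$. Using $\Gamma\succeq\gamma vv^T$ and the Cauchy–Schwarz inequality, we find
$$
2\mathcal Q\ge\gamma\,(\bar B_kv)^T\Gamma(\bar B_kv)\ge\gamma\,\frac{(w^T\bar B_kv)^2}{w^T\Gamma^{-1}w}.
$$
The arithmetic–geometric mean inequality then gives $\mathcal Q+\delta^2w^T\Gamma^{-1}w\ge c\delta\sqrt\gamma$.

Since $\gamma\to0$, this term absorbs $C\delta\gamma$ in (17). We also have $C\delta|\bar r|\le\frac12|\bar r|^2+C\omega^2$. Hence
$$
\tfrac12|\bar r|^2+c\delta\sqrt\gamma+\eta^2\big(|\mu|^2-|p|^2+\operatorname{tr}\Gamma\big)\le C\omega^2.\tag{18}
$$

If $\kappa>0$, then $\eta^2=\mathcal O(\delta)$, and eventually $\omega=\delta^{2/3}$. The term $\eta^2(|\mu|^2-|p|^2)=\mathcal O(\delta(|\bar r|+\gamma))$ is absorbed in the same way. We are left with $\delta\sqrt\gamma\le C\delta^{4/3}$, that is, $\gamma\le C\omega$. This is a contradiction.

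If $\kappa=0$, then (12) says that $|u|^2+2\nu^Tr(u)$ has zero gradient at $u^*$. Its values at $\mu$ and $p$ therefore differ by $o(|\mu-p|)$. Using (5), we obtain
$$
|\mu|^2-|p|^2+\operatorname{tr}\Gamma=\operatorname{tr}(W\Gamma)-2\nu^T\bar r+o(|\bar r|+\gamma).
$$
The matrix $X$ is nonzero and positive semidefinite, with range in $\ker J^*$. Hence $\operatorname{tr}(WX)>0$ by (H4), and the right-hand side is at least $c\gamma-C|\bar r|$. Since $C\eta^2|\bar r|\le\frac12|\bar r|^2+C\omega^2$, inequality (18) gives $\delta\sqrt\gamma+\eta^2\gamma\le C\omega^2$. Equivalently,
$$
\Big(\frac{\delta^{2/3}}{\omega}\Big)^{3/2}\Big(\frac\gamma\omega\Big)^{1/2}+\frac{\eta^2}{\omega}\,\frac\gamma\omega\le C.
$$
One of $\delta^{2/3}/\omega$ and $\eta^2/\omega$ equals one, so this is again a contradiction.

**Step 2: expansion of $K$.** By (10), and since $p-\mu\to0$,
$$
\mathbb E|r|^2\le\min\mathcal E-\eta^2|\mu|^2\le\eta^2(|p|^2-|\mu|^2)+C\delta+C\omega^2=o(\omega).\tag{19}
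$$
The Cauchy–Schwarz inequality, (6) and Step 1 now give
$$
\mathbb E[J^Tr]=\bar J^T\bar r+o(\omega),\qquad\mathbb E[r_kB_k]=\bar r_k\bar B_k+o(\omega).
$$
The matrix $K$ is bounded and $K\succeq\delta^2\Gamma^{-2}$, so $\delta^2\Gamma^{-1}=\mathcal O(\delta)=o(\omega)$. Thus (7) becomes $\bar J^T\bar r=-\eta^2\mu+o(\omega)$. Multiplying by $(\bar J\bar J^T)^{-1}\bar J$, we get
$$
\bar r=\eta^2\nu+o(\omega).\tag{20}
$$
Substituting in (8) and using (6), we conclude that
$$
K=\bar J^T\bar J+\eta^2W+\sum_kB_k^*\Gamma B_k^*+o(\omega).\tag{21}
$$

**Step 3: the limiting equations.** Set
$$
\theta=\lim\frac{\eta^2}{\omega}=\min\{1,\tau^{-2/3}\},\qquad\rho=\lim\frac{\delta^{2/3}}{\omega}=\min\{1,\tau^{2/3}\}.
$$
By Step 1, every subsequence has a further subsequence along which $\Gamma/\omega$ converges. By (4) and (19), the limit has the form $V\Sigma V^T$, with $\Sigma\succeq0$.

Choose orthonormal bases $\bar V$ of $\ker\bar J$ converging to $V$. Then (21) gives
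$$
\omega^{-1}\bar V^TK\bar V\to H:=\theta W_T+\sum_kb_k\Sigma b_k.
$$
The matrix $H$ is positive definite. If $\theta>0$, then $\kappa=0$ and this follows from (H4). If $\theta=0$, then eventually $\delta^2=\omega^3$, and $K\succeq\delta^2\gamma^{-2}I\succeq c\omega I$.

Write $K$ in blocks with respect to $\ker\bar J$ and its orthogonal complement. The first diagonal block is $\omega(H+o(1))$, the off-diagonal blocks are $\mathcal O(\omega)$, and the last block is uniformly positive definite. Block inversion gives
$$
\omega K^{-1}\to VH^{-1}V^T.\tag{22}
$$
By (8), $\Gamma G(\mu)^{-1}\Gamma=\delta^2K^{-1}$. Dividing by $\omega^2$ and passing to the limit, we obtain
$$
\Sigma g\Sigma=\rho^3H^{-1}.\tag{23}
$$

If $\tau=\infty$, then $\theta=0$ and $\rho=1$. Hence $\Sigma$ is SPD and (23) is (14). Since $\Gamma_{\rm post}=\eta^2K^{-1}$ and $\eta^2/\omega=(\eta^4/\lambda)^{1/3}$, (22) gives (15).

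If $\tau<\infty$, then (12) implies $V^Tu^*=0$, so $g=I$. By (22), $\Gamma_{\rm post}\to V\Lambda V^T$ with $\Lambda=\theta H^{-1}$. Since $\rho^3=\theta^3\tau^2$, equation (23) gives $\Sigma=\theta\tau\Lambda^{1/2}$. The identity $\Lambda^{-1}=H/\theta$ is then (13).

In both cases, $\mu_{\rm post}-\mu=\mathcal O(\omega)$. Also $J(\mu)\Gamma=o(\omega)$, because $J^*V=0$. Thus (2), (5) and (20) give
$$
r_k(\mu_{\rm post})=r_k(\mu)+o(\omega)=\eta^2\nu_k-\tfrac12\omega\operatorname{tr}(b_k\Sigma)+o(\omega),
$$
which proves both statements about the residual.

**Step 4: uniqueness.** We use geodesic convexity on the SPD cone, a standard device in covariance estimation [15]. Equation (14) for $\Sigma$ and equation (13) for $\Lambda^{1/2}$ are the critical point equations of
$$
f(X)=\operatorname{tr}(X^{-1}g^{-1})+\operatorname{tr}(PX)+\frac\beta2\sum_k\operatorname{tr}(b_kXb_kX),
$$
with $(P,\beta)=(0,1)$ and $(P,\beta)=(W_T,\tau)$, respectively.

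Two distinct SPD matrices can be joined by a path $X_t=Ze^{t\Delta}Z^T$, with $Z$ invertible and $\Delta\ne0$ diagonal. Along this path,
$$
f(X_t)=\sum_i(Z^{-1}g^{-1}Z^{-T})_{ii}\,e^{-t\Delta_i}+\sum_i(Z^TPZ)_{ii}\,e^{t\Delta_i}+\frac\beta2\sum_{k,i,j}(Z^Tb_kZ)_{ij}^2\,e^{t(\Delta_i+\Delta_j)}.
$$
All coefficients are nonnegative, and those of the first sum are positive. Hence $f(X_t)$ is strictly convex in $t$, and $f$ has at most one critical point. The limits in Step 3 therefore do not depend on the subsequence. ∎

*Remark.* Since $O<D$, the matrix $\Gamma_{\rm Lap}$ has norm one for every $\eta$. For fixed $\alpha$, the matrix $\Gamma_{\rm post}$ instead has norm of order $\eta^{4/3}$. If some $\operatorname{tr}(b_k\Sigma)$ is nonzero, (16) also shows that $\mu_{\rm post}$ misses the data by a number of noise standard deviations of order $(\lambda/\eta)^{1/3}$.

### 2.5. Choice of $\alpha$

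Table 1 collects the two theorems. Recall that $\lambda$ and $1-\alpha$ have the same order.

| Regime | Limit of $\mu_{\rm post}$ minimizes on $\mathcal M$ | $\Gamma_{\rm post}$ |
|---|---|---|
| $\lambda\ll\eta^4$ | $\lvert u\rvert^2$ | tends to $VW_T^{-1}V^T$ |
| $\lambda\sim\tau^2\eta^4$ | $\lvert u\rvert^2$ | tends to a smaller limit, given by (13) |
| $\eta^4\ll\lambda\ll\eta^2$ | $\lvert u\rvert^2$ | vanishes as in (15) |
| $\lambda\sim\kappa^2\eta^2$ | $\lvert u\rvert^2+2\kappa N(u)$ | vanishes as in (15) |
| $\lambda\gg\eta^2$, including fixed $\alpha$ | $N(u)$ | vanishes as in (15) |

*Table 1. Small-noise limits under the assumptions of Theorems 4 and 5.*

**Corollary 6.** *Suppose that $\mathcal M$ has a unique point $u^\dagger$ of minimum norm, and that (H3) and $W_T\succ0$ hold at $u^\dagger$.*

*(a) The outputs converge to $(u^\dagger,VW_T^{-1}V^T)$ if and only if $1-\alpha=o(\eta^4)$.*

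*(b) Suppose also that $u^\dagger$ is not a critical point of $N|_{\mathcal M}$. Then the outputs are bounded and $\mu_{\rm post}\to u^\dagger$ if and only if $1-\alpha=o(\eta^2)$.*

*Proof.* Argue along subsequences on which $\kappa$ and $\tau$ exist. Sufficiency follows from Theorems 4 and 5. For necessity, Theorem 4 shows that the minimizers converge to $(u^\dagger,0)$.

In (a), $\tau=\infty$ would give $\Gamma_{\rm post}\to0$, and $0<\tau<\infty$ would give $\Lambda^{-1}\succ W_T$ by (13) and (H3). Hence $\tau=0$.

In (b), $u^\dagger$ is critical for $|u|^2$ on $\mathcal M$ but not for $N$. It cannot minimize $R_\kappa$ for any $\kappa\in(0,\infty]$. ∎

*Remark.* At the MAP estimate we have $r/\eta^2\to\nu$. Thus $VW_T^{-1}V^T$ is the limit of the inverse of the full Hessian of the negative log-posterior, whereas $\Gamma_{\rm Lap}\to VV^T$.

*Remark.* The extra assumption in (b) can be achieved by an arbitrarily small perturbation of $F$. For smooth and compactly supported $\psi$, the map $y^\dagger+e^\psi(F-y^\dagger)$ has the same solution set, and its function $N$ is multiplied by $e^\psi$ there.

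## 3. Analytical results on two test problems

In this section $\alpha$ is fixed. Section 3.1 evaluates the limits for a quadratic map. Section 3.2 shows that the boundedness assumption in Theorem 4(a) can fail for a diffusion problem.

### 3.1. A quadratic forward map

Let $F(u)=\frac12\sum_{i=1}^Dd_iu_i^2$, with $0<d_1<\dots<d_D$, and let $y^\dagger>0$. The solution set is an ellipsoid. The MAP estimate approaches the ends $\pm\sqrt{2y^\dagger/d_D}\,e_D$ of its shortest axis.

**Corollary 7.** *The mean $\mu_{\rm post}$ approaches the set $\{\pm\sqrt{2y^\dagger/d_1}\,e_1\}$ of points of $\mathcal M$ with the smallest prior density. Moreover,*
$$
\Gamma_{\rm post}=\Big(\frac{\eta^4}{\lambda}\Big)^{1/3}\Big(\operatorname{diag}\big(0,d_2^{-4/3},\dots,d_D^{-4/3}\big)+o(1)\Big).
$$

*Proof.* The minimizers are bounded by Theorem 4(b). On $\mathcal M$, the numbers $x_i=d_iu_i^2/(2y^\dagger)$ are nonnegative and sum to one, and
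$$
|u|^2=2y^\dagger\sum_i\frac{x_i}{d_i},\qquad N(u)^2=2y^\dagger\sum_ix_id_i+4(y^\dagger)^2.
$$
Thus $N$ is smallest exactly at $x=e_1$, where $|u|$ is largest. At the corresponding two points, $g=I$ and $b_1=\operatorname{diag}(d_2,\dots,d_D)$. The solution of (14) is $\Sigma=b_1^{-2/3}$, and (15) gives the claim. ∎

### 3.2. Laplace problem

Consider the one-dimensional version of the boundary value problem in [14, Section 3.3]:
$$
-(e^uz')'=0\ \text{ in }(0,1),\qquad -e^uz'=1\ \text{ at }0,\qquad -e^uz'=z/2\ \text{ at }1.
$$
Let the rod have two layers, with $u=m+t$ on $(0,\frac12)$ and $u=m-t$ on $(\frac12,1)$. The ratio of their conductivities is $e^{2t}$. Take independent centered Gaussian priors for $m$ and $t$, with variances $\sigma_m^2$ and $\sigma_t^2$, and observe
$$
F(m,t)=z(0)-2=e^{-m}\cosh t.
$$
Let $y^\dagger=e^{-a}$, with $a>0$. Then $\mathcal M=\{m=a+\log\cosh t\}$, and (H1) and (H2) hold.

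The Bayesian problem is well behaved. The MAP estimate converges to the homogeneous rod $(a,0)$. In the coordinates $(F,t)$, the prior density is bounded by $Ce^{-t^2/(2\sigma_t^2)}$. By dominated convergence, the posterior density of $t$ therefore converges, with all its moments, to the even unimodal density proportional to
$$
\exp\Big(-\frac{t^2}{2\sigma_t^2}-\frac{(a+\log\cosh t)^2}{2\sigma_m^2}\Big).
$$

**Theorem 8.** *If $a\ge\sigma_t^2+\log2$, the component $t_{\rm post}$ of $\mu_{\rm post}$ satisfies $|t_{\rm post}|\to\infty$ as $\eta\to0$.*

*Proof.* On $\mathcal M$ we have $J=e^{-a}(-1,\tanh t)$. Set $h(t)=t\tanh t-\log\cosh t$. Then $h'(t)=t/\cosh^2t$, and $h$ increases from $0$ to $\log2$ on $[0,\infty)$. In the original variables, (3) reads
$$
e^{2a}N^2=\sigma_m^2+\sigma_t^2\tanh^2t+(a-h(t))^2.
$$
This function is even, and for $t>0$ its derivative is
$$
\frac{2}{\cosh^2t}\Big(\sigma_t^2\tanh t-(a-h(t))\,t\Big)<0.
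$$
Hence $N$ has no minimizer on $\mathcal M$. By Theorem 4(a), no subsequence of the minimizers $(\mu_n,\Gamma_n)$ is bounded.

Let $(m_n,t_n)$ be a random vector with the minimizing Gaussian law. By (11), $m_n-\log\cosh t_n\to a$ in probability, so $m_n-|t_n|$ is bounded in probability. Set
$$
s_n=|\mathbb Et_n|+(\operatorname{Var}t_n)^{1/2}.
$$
If $s_n$ were bounded along a subsequence, the Gaussian vectors $(m_n,t_n)$ would be tight along it and would have bounded parameters. Therefore $s_n\to\infty$.

Along a subsequence, $t_n/s_n$ converges in law to a possibly degenerate Gaussian $T$ with $|\mathbb ET|+(\operatorname{Var}T)^{1/2}=1$. Then $m_n/s_n$ converges in law to $|T|$, which must also be Gaussian. This forces $T$ to be the constant $1$ or $-1$.

For Gaussians, convergence in law implies convergence of means and variances. Since the subsequence can be extracted from any given one, we obtain
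$$
|\mathbb Et_n|/s_n\to1,\qquad|\mu_n|\ge cs_n,\qquad\|\Gamma_n\|=o(s_n^2).
$$
By (2), $|\mu_{\rm post}-\mu_n|\le C\|\Gamma_n\|/|\mu_n|=o(s_n)$. Thus $|t_{\rm post}|/s_n\to1$. ∎

*Remark.* The condition does not require unusual data. For $\sigma_m=1$ and $\sigma_t=\frac12$, it holds for the data generated by the homogeneous rod $(1,0)$, which lies one prior standard deviation from the prior mean. Reducing $\sigma_t$, and so expressing more confidence that the rod is homogeneous, enlarges the range of data covered by the theorem.

## 4. Conclusions

We determined the small-noise behavior of the eUQ-VAE for underdetermined nonlinear problems. With fixed $\alpha$, the Jacobian functional (3) selects the solution, and the curvature of the solution set makes the reported covariance collapse. The selected solution can be the least probable one (Section 3.1), and the estimate can diverge while the posterior converges (Section 3.2). Corollary 6 gives a remedy that keeps the loss function and the architecture: choosing $1-\alpha=o(\eta^4)$ recovers the MAP estimate and the inverse Hessian, and no weaker condition does.

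The results have some limitations. They concern global minimizers of the loss with its exact expectation, for smooth maps in fixed dimension. They do not quantify the effects of a fixed quadrature rule, a restricted encoder or a ReLU surrogate decoder. They are also asymptotic, so they do not conflict with the overestimated variances reported in [14] at a fixed noise level. Finally, the remedy recovers a local approximation at the mode, which in general differs from the mean and covariance of a posterior spread over a curved manifold.

## References

[1] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning* 73, 2008.

[2] K. X. Au, M. M. Graham, A. H. Thiery. Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *J. R. Stat. Soc. Ser. B* 85, 2023.

[3] R. P. David. When geometry is not enough: expressivity limits of Fisher-metric Gaussian approximations. arXiv:2612.09160, 2026.

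[4] H. W. Engl, M. Hanke, A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[5] H. Goh, S. Sheriffdeen, J. Wittmer, T. Bui-Thanh. Solving Bayesian inverse problems via variational autoencoders. *Proceedings of Machine Learning Research*, 2022. arXiv:1912.04212.

[6] B. Helffer, J. Sjöstrand. Puits multiples en mécanique semi-classique V: étude des minipuits. In *Current Topics in Partial Differential Equations*, Kinokuniya, 1986.

[7] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8, 1980.

[8] A. Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52, 2024.

[9] Y. Lu, A. M. Stuart, H. Weber. Gaussian approximations for probability measures on $\mathbb R^d$. *SIAM/ASA J. Uncertain. Quantif.* 5, 2017.

[10] M. Opper, C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation* 21, 2009.

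[11] A. Orvieto, A. Raj, H. Kersting, F. Bach. Explicit regularization in overparametrized models via noise injection. arXiv:2206.04613, 2022.

[12] A. Srivastava, A. Hazra, R. Dubbaku. Variational objectives for amortized Bayesian inference in inverse problems: the role of posterior conditioning. arXiv:2609.25145, 2026.

[13] A. Tonini, T. Bui-Thanh, F. Regazzoni, L. Dede', A. Quarteroni. Improvements on uncertainty quantification with variational autoencoders. MOX Report 56/2025.

[14] A. Tonini, L. Dede'. Enhanced uncertainty quantification variational autoencoders for the solution of Bayesian inverse problems. arXiv:2502.13105, 2025.

[15] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60, 2012.
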